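\documentclass[conference]{IEEEtran}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\newtheorem{defn}{Definition}
\newtheorem{clm}{Claim}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\title{The Optimal Throughput-Smoothness Trade-off of\\ Linear Multicast Codes with Many Users and Rare Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source multicasts a stored, ordered packet stream to $K$ users, using a scalar linear code and instantaneous feedback. The channels are independent and have a common erasure probability $q=1-p$. The smoothness of a user is the fraction of slots in which it can pass packets, in order, to its application. For $K\to\infty$ we determine the best smoothness that all users can have at throughput $\tau$, up to an additive error $O(1-\tau)$. This gives the exact trade-off curve when $q\to0$ with $(1-\tau)/q$ fixed. At full throughput the limiting value is $(1-\Omega)^2/\Omega\approx0.3304$, where $\Omega e^{\Omega}=1$. We also show that for every $K$ and $p$, all users can have full throughput together with smoothness at least $p/15$. Our codes send some packets long before any user requires them. Codes that combine only currently required packets have smoothness at most $p/K+pq$ at full throughput.
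\end{abstract}

\section{Introduction}
\label{sec:intro}

Many applications can use a packet only after all earlier packets have arrived. When one stream is multicast to many such receivers, a repair packet that unblocks one of them may be useless to another. Frequent repairs keep the stream moving but appear to waste bandwidth, and the conflict seems to grow with the audience.

Joshi, Kochman and Wornell \cite{jkw} formalized this conflict as a trade-off between throughput and the \emph{smoothness index}, the fraction of slots in which a user delivers packets in order. They analyzed a family of codes for two users and left the case of more users open. Their later work \cite{jkw_long} studies a different measure of smoothness, and its analysis of multicast with feedback is again for two users. Both papers argue that the source needs to combine only the packets that the users currently require.

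Decoding delay in multicast with feedback is studied in \cite{keller,barros}. Throughput-optimal schemes for any number of users appear in \cite{ssm,sundar}, and their in-order delivery is analyzed, partly through approximations, in \cite{fu,zarrabian}. Another approach releases packets at a fixed rate below capacity and fills the remaining slots with coded repairs \cite{wu,karzand}. Its performance does not depend on the number of users, but deliveries become rare as the rate approaches capacity. We know of no earlier scheme shown to keep the smoothness bounded away from zero at full throughput as the number of users grows, and of no nontrivial many-user converse that covers all linear codes.

The main contribution of this work is a code and a converse that match for many users and rare erasures. We use the model of \cite{jkw}: a stored stream, scalar linear codes, independent channels and instantaneous feedback. All users have the same erasure probability $q=1-p$. For a throughput $\tau\le p$, let $\gamma=(1-\tau)/q\geq 1$ be the ratio of the redundancy to its least possible value. Let $\Omega\approx0.5671$ solve $\Omega e^\Omega=1$, and define
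\begin{align}
S(\gamma)=\begin{cases}
\gamma\,(1-\Omega)^2/\Omega & \text{for } 1\le\gamma\le1/\Omega,\\
(\gamma-1)(e^{1/\gamma}-1) & \text{for } \gamma\ge1/\Omega.
\end{cases}\label{eqn:S}
\end{align}
We prove that as $K\to\infty$ the best common smoothness tends to $S(\gamma)+O(1-\tau)$ (Theorem~\ref{thm:main}). For example, at $1\%$ loss and full throughput this limit lies between $0.328$ and $0.347$.

In Section~\ref{sec:prelim} we show that codes combining only required packets can be far from optimal. In the example they give less than $0.02$ once $K\ge100$. In Section~\ref{sec:scheme} we construct prefetching codes, which give full throughput and smoothness at least $p/15$ for every $K$ and $p$ (Theorem~\ref{thm:uniform}). In Section~\ref{sec:converse} we prove the converse, through an inequality on the number of busy periods of a queue under an arbitrary service schedule. In Section~\ref{sec:tradeoff} we combine the bounds.

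\section{Preliminaries}
\label{sec:prelim}

\subsection{System Model}

The source holds packets $s_1,s_2,\ldots$, all of which are wanted by users $U_1,\ldots,U_K$. In slot $t$ it sends a combination $v_t$ of finitely many packets, with coefficients in a finite field $\F$ that may depend on $K$. We identify a combination with its coefficient vector, which is known to those who receive it. Each user receives $v_t$ with probability $p\in(0,1)$, independently across users and slots. The source may choose $v_t$ using all earlier erasures and its own randomness. Throughout, a \emph{code} is any such rule. In particular, packets are not split. We write $q=1-p$ and $\kappa=q/p$.

Let $V_k(t)$ be the span of the combinations received by $U_k$ in the first $t$ slots. A combination outside this span is \emph{innovative} for $U_k$. Let $V(t)$ be the span of $v_1,\ldots,v_t$, and $W_i$ the span of $s_1,\ldots,s_i$.

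\subsection{Performance Metrics}

\begin{defn}[Required Packet and Delivery]
The required packet of $U_k$ has index $r_k(t)=\min\{i:s_i\notin V_k(t)\}$. Slot $t$ is a delivery for $U_k$ if $r_k(t)>r_k(t-1)$. The number of deliveries in the first $n$ slots is $N_k(n)$.
\end{defn}

The throughput and smoothness index in \cite{jkw} are the limits in probability of $r_k(n)/n$ and $N_k(n)/n$. We use a one-sided form, so that the converse need not assume that these limits exist.

\begin{defn}[Optimal Trade-off]
A code achieves $(\tau,\sigma)$ if, for every $k$ and $\epsilon>0$,
\[
\Pr\big(r_k(n)\ge(\tau-\epsilon)n,\ N_k(n)\ge(\sigma-\epsilon)n\big)\to1 .
\]
For $0<\tau\le p$, let $\sigma_K(\tau)$ be the supremum of all $\sigma$ such that some code for $K$ users achieves $(\tau,\sigma)$.
\end{defn}

The source can simulate an extra user, so $\sigma_K(\tau)$ is nonincreasing in $K$. We denote its limit by $\sigma_\infty(\tau)$. A delivery needs a reception, so $\sigma_K(\tau)\le p$.

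\subsection{Structure of Linear Codes}

Let $\rho(t)=\min\{i:s_i\notin V(t)\}$. This is the index required by an imaginary user who sees no erasures, so $r_k(t)\le\rho(t)$.

\begin{defn}[Slot Types and Deficit]
Slot $t$ is a repair slot if $v_t\in V(t-1)$, a front slot if $\rho(t)>\rho(t-1)$, and a prefetch slot otherwise. The deficit of $U_k$ is
\[
\Delta_k(t)=\dim\big(V_k(t)+W_{\rho(t)-1}\big)-\dim V_k(t).
\]
\end{defn}

The type of a slot is fixed before its erasures occur. Also, $\Delta_k=0$ if and only if $r_k=\rho$. The number of repair slots among the first $n$ is $R_n=n-\dim V(n)\le n-r_k(n)+1$. Hence a code with throughput $\tau$ has
\begin{align}
\E R_n\le(1-\tau)n+o(n).\label{eqn:repairs}
\end{align}

\begin{clm}[Effect of a Slot]
\label{clm:slot}
For every code:
\begin{enumerate}
\item A repair slot lowers $\Delta_k$ by at most one, and only if $U_k$ receives it.
\item No other slot lowers $\Delta_k$, and a front slot that is erased at $U_k$ raises it.
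\item A delivery for $U_k$ occurs either in a repair slot, or in a front slot that begins with $\Delta_k=0$.
\end{enumerate}
\end{clm}

\begin{proof}
The first term of $\Delta_k$ never decreases, and the second grows by at most one per reception. This gives 1).

For 2), note that $V_k(t-1)+W_{\rho(t-1)-1}\subseteq V(t-1)$. A received $v_t\notin V(t-1)$ therefore raises the first term as well as the second. A front slot adds $s_{\rho(t-1)}\notin V(t-1)$ to the first space even when it is erased.

For 3), let $r=r_k(t-1)$. A delivery implies $v_t\in V_k(t-1)+\F s_r$. If $v_t\notin V(t-1)$, then $s_r\notin V(t-1)$, and so $r=\rho(t-1)$. Since $s_r\in V(t)$, the slot is a front slot.
\end{proof}

A \emph{required-packet code} sends only combinations of the current packets $s_{r_1},\ldots,s_{r_K}$. All the codes in \cite{jkw} are of this kind.

\begin{prop}[Limit of Required-Packet Codes]
\label{prop:required}
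If a required-packet code achieves $(p,\sigma)$, then $\sigma\le p/K+pq$.
\end{prop}

\begin{proof}
For such a code $V(t)\subseteq W_{\rho(t)}$. A user with zero deficit thus has $V_k=W_{\rho-1}$, and two such users have spaces of equal dimension. We show that for a fixed pair of users this happens in $o(n)$ of the first $n$ slots, in expectation.

At throughput $p$, the expected number of non-innovative receptions at $U_k$ is $pn-\E\dim V_k(n)=o(n)$. Cut time into segments of $M$ slots. In a segment where neither user has such a reception, the difference of their dimensions moves like the difference of their reception counts. This is a nondegenerate random walk, which visits any given level $O(\sqrt M)$ times on average. The expected number of slots with equal dimensions is therefore $O(n/\sqrt M)+M\,o(n)$, and $M$ is arbitrary.

By Claim~\ref{clm:slot}, $\sum_k\E N_k(n)\le pn+Kp\,\E R_n+o(n)$. Now apply \eqref{eqn:repairs}.
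\end{proof}

\section{Throughput Optimality for Any Number of Users}
\label{sec:scheme}

\subsection{Coding Scheme}

Take $|\F|>K$. A finite vector space over $\F$ is then not covered by $K$ proper affine subspaces. So, as in \cite{ssm}, any set of packets has a combination that is innovative for all users who have not decoded the whole set. We \emph{flush} a set by sending such combinations until everyone has decoded it. If no user lacks more than $d$ dimensions, this takes at most $Kd/p$ slots on average.

Our starting point is a periodic code of the kind studied in \cite{wu,karzand}. Fix positive integers $b$ and $D$ with $b<pD$.

\begin{defn}[Periodic Code]
Time is divided into frames of $D$ slots. One packet is released in each of the first $b$ slots of a frame. In every slot the source sends a combination of the released packets that is innovative for all users who have not decoded them all.
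\end{defn}

The \emph{backlog} of a user is the number of dimensions of the released packets that it lacks. It rises by one with each release and, when positive, falls by one with each reception. The backlogs of different users are thus independent. Sampled once per frame, each is an irreducible aperiodic Markov chain, which is positive recurrent because $b<pD$. Let $\iota_u\in(0,1)$ be the stationary probability that the backlog is zero after $u$ slots of a frame. Useful receptions balance releases, so
\begin{align}
b+p\sum_{u=b}^{D-1}\iota_u=pD.\label{eqn:balance}
\end{align}

The periodic code loses throughput when a repair reaches a user with no backlog. We avoid this by adding to each repair a combination of future packets that is known to the users who need the repair, and new to the others. Fig.~\ref{fig:example} gives an example. To find such combinations we sort future packets by the users who have overheard them. This sorting is familiar from erasure broadcast with feedback \cite{wang,ggt} and from decentralized coded caching \cite{man,ghorbel}.

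\begin{figure}[t]
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Time & Sent & $U_1$ & $U_2$ & $U_3$\\
\hline
1 & $s_9$ & $s_9$ & $\times$ & $s_9$\\
2 & $s_1$ & $\times$ & $s_1$ & $s_1$\\
3 & $s_2$ & $s_2$ & $s_2$ & $\times$\\
4 & $s_1+s_2+s_9$ & $s_1$ & $s_9$ & $s_2$\\
\hline
\end{tabular}
\caption{Packets decoded with prefetching, where $\times$ is an erasure. Slot 4 unblocks $U_1$ and $U_3$ and is still innovative for $U_2$.\label{fig:example}}
\end{center}
\end{figure}

For $b\le u<D$, let $m_u\geq1$ be the least integer with $q^{m_u}\le\iota_u$, and let $\alpha_u=p\,\iota_u q^{-m_u}$. Sums over $u$ run over this range unless stated otherwise.

\begin{defn}[Prefetching Code]
The stream is cut into consecutive blocks $n=1,2,\ldots$. Block $n$ begins with $nb$ \emph{live} packets. They are followed by $\lfloor n\alpha_u\rfloor$ \emph{stock} packets of class $u$ for each $u$, and by $\lfloor n\sum_u\alpha_u(m_up-1+q^{m_u})\rfloor$ \emph{pad} packets. The block is sent in three phases.

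\emph{Phase 1.} Each stock packet $s$ of class $u$ is sent in $m_u$ consecutive slots, as $s+y_1,\ldots,s+y_{m_u}$, where the $y_i$ are combinations of pad packets. A user whose first received copy was $s+y_j$ learns $y_i-y_j$ from a later copy. The source chooses $y_i$ so that this difference is innovative for every such user who has not decoded the pad. At the end it flushes the pad.

The source then labels each stock packet with a set $T$ of users. Each user who received a copy of it is put in $T$ independently with probability $(1-\iota_u)/(1-q^{m_u})$. The packets of class $u$ with label $T$ form bin $(u,T)$.

\emph{Phase 2.} The source runs $n$ frames of the periodic code on the live packets, with one change. In slot $u+1$ of a frame, $b\le u<D$, let $T$ be the set of users with positive backlog. The source adds a combination of the packets in bin $(u,T)$ that is innovative for all users who have not decoded that bin.

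\emph{Phase 3.} The source flushes the block.
\end{defn}

The pad only serves to make repeated copies useful. It is empty when all $m_u=1$.

\subsection{Analysis of Packet Decoding}

\begin{clm}[Performance of Prefetching]
\label{clm:prefetch}
For every $K$, the prefetching code achieves $(p,\eta/\ell)$, where
\begin{align}
\eta=\sum_{u=0}^{b-1}\iota_u,\qquad \ell=D+\sum_{u=b}^{D-1}m_u\alpha_u .
\end{align}
\end{clm}

\begin{proof}
Consider block $n$. Here $o(n)$ denotes a random variable whose mean absolute value is $o(n)$, with $K$ fixed.

In Phase 1, a user receives on average $m_up-(1-q^{m_u})$ repeated copies of each class-$u$ packet. By the law of large numbers it lacks only $o(n)$ dimensions of the pad, so the flush takes $o(n)$ slots. Its knowledge of the block is then spanned by the pad and the stock packets of which it received a copy.

A packet of class $u$ has label $T$ with probability
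\[
w_u(T)=(1-\iota_u)^{|T|}\iota_u^{K-|T|}.
\]
Users in $T$ know all of bin $(u,T)$. A user outside $T$ lacks a packet of this bin with conditional probability $q^{m_u}/\iota_u$. So the number of packets of the bin that it lacks is
\begin{align}
n\alpha_uw_u(T)q^{m_u}/\iota_u+o(n)=np\,w_u(T)+o(n).\label{eqn:match}
\end{align}

Consider a modified slot of Phase 2. A user in $T$ can remove the stock term and obtain the live term. A user outside $T$ knows all released live packets, so it obtains the stock term. Hence the backlogs evolve exactly as in the periodic code. By the ergodic theorem for the $K$ independent backlogs, bin $(u,T)$ is used in $nw_u(T)+o(n)$ slots. A given user outside $T$ receives $np\,w_u(T)+o(n)$ of them, and each is innovative until it has decoded the bin. This matches \eqref{eqn:match}. The final backlogs are also $o(n)$, so Phase 3 takes $o(n)$ slots.

The block thus lasts $n\ell+o(n)$ slots. Up to rounding, the number of packets in it is
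\[
n\Big(b+\sum_u\alpha_u(m_up+q^{m_u})\Big)=np\,\ell,
\]
by \eqref{eqn:balance} and $\alpha_uq^{m_u}=p\,\iota_u$.

A live packet is not involved in any transmission before its release. If the release finds a user with zero backlog, the packet is therefore the required packet of that user. Every packet that is at some time the required packet accounts for a separate delivery. So each user has at least $n\eta+o(n)$ deliveries in the block.

Now sum over the blocks. The last block is a vanishing fraction of the total, and the claim follows.
\end{proof}

\subsection{Achievable Smoothness}

\begin{prop}[One Repair per Frame]
\label{prop:lower}
Let $b\ge1$ be an integer with $b\kappa\le p$, and let $b/(b+1)\le\tau\le p$. Then for every $K$,
\begin{align}
\sigma_K(\tau)\ge\frac{1-\tau}{q}\,(1-b\kappa)(p^{-b}-1).\label{eqn:lower}
\end{align}
\end{prop}

\begin{proof}
Take $D=b+1$. Then $b<pD$, and \eqref{eqn:balance} gives $\iota_b=1-b\kappa\ge q$. So $m_b=1$ and $\ell=b+1+p\,\iota_b/q=1/q$. The backlog is zero after a release slot exactly when it was zero before and the slot was received. Thus $\iota_u=\iota_bp^{u-b}$ for $u\le b$, and $\eta=(1-b\kappa)(p^{-b}-1)/q$. Claim~\ref{clm:prefetch} gives the case $\tau=p$.

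Per frame, a prefetching block asymptotically uses $1/q$ slots for $1/q-1$ packets. A block of the plain periodic code, followed by a flush, uses $b+1$ slots for $b$ packets. Both give at least $\eta$ deliveries per frame. Alternating the two kinds of block, with lengths in a suitable ratio, makes the average number of slots per frame equal to $1/(1-\tau)$. This achieves $(\tau,(1-\tau)\eta)$.
\end{proof}

For $p=\tau=0.9$ and $b=5$, the bound \eqref{eqn:lower} exceeds $0.308$. By Proposition~\ref{prop:required}, required-packet codes for five users give at most $0.27$. So the restriction to required packets in \cite[Claim~1]{jkw} does lose optimality for general $K$.

\begin{thm}[Smoothness at Full Throughput]
\label{thm:uniform}
For every $K$ and every $p\in(0,1)$, we have $\sigma_K(p)\ge p/15$. If $p\ge0.62$, then $\sigma_K(p)\ge2/9$.
\end{thm}

\begin{proof}
Let $p\ge0.62$, and take the least $b$ with $b\kappa\ge1/3$. If $p\ge2/3$ then $b\kappa\le2/3\le p$. Otherwise $b=1$ and $b\kappa<0.62\le p$. Since $p^{-b}=(1+\kappa)^b\ge1+b\kappa$, Proposition~\ref{prop:lower} gives $\sigma_K(p)\ge b\kappa(1-b\kappa)\ge2/9$.

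Let $p<0.62$, and take $b=1$ and $D=\lceil2/p\rceil$. The equation $\xi=(q+p\xi)^D$ has a root in $(0,0.21)$, because $(1-0.79p)^D\le e^{-1.58}<0.21$. Suppose that just after a release the backlog exceeds $j$ with probability $\xi^j$, for all $j\ge0$. After $u$ slots this probability is $\xi^j(q+p\xi)^u$, and after the next release it is $\xi^j$ again. So this law is stationary. Hence $\eta=1-\xi\geq0.79$, and by concavity
\[
\iota_u=1-\xi^{u/D}\ge0.79\,u/D\quad\text{for }1\le u\le D.
\]
Comparison with an integral gives $\sum_{u=1}^{D-1}\ln(1/\iota_u)\le1.24D$. The choice of $m_u$ gives $\alpha_u\le p/q$ and $m_u\le1+\ln(1/\iota_u)/\ln(1/q)$. Therefore
\[
p\ell\le pD+\frac pq\,p(D-1)+\frac{p}{q\ln(1/q)}\,1.24\,pD .
\]
Both fractions increase with $p$, and are below $1.64$ and $1.69$ respectively. Also $p(D-1)\le2$ and $pD\le2.62$. Thus $p\ell<11.4$ and $\eta/\ell>p/15$.
\end{proof}

These lower bounds also hold for unequal success probabilities $p_k$, with $p=\min_kp_k$. The source disregards each reception at $U_k$ with probability $1-p/p_k$. The extra receptions cannot reveal a live packet before its release, so the count of deliveries in Claim~\ref{clm:prefetch} remains valid.

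\section{Limits on Smoothness for Many Users}
\label{sec:converse}

Claim~\ref{clm:slot} associates a queue with each user of any code. Erased front slots are its arrivals, and received repair slots are its services. The source chooses the service times, but they are common to all users. We first bound the number of busy periods under a fixed schedule, and then show that adapting the schedule does not help when $K$ is large.

\subsection{Busy Periods under a Fixed Schedule}

Regular schedules are known to minimize mean queue length in related models \cite{hajek}. The number of busy periods is a different objective, and we bound it by a weighted sum of identities of Bene\v{s} type \cite{benes}. We begin with the weights.

For an integer $b\ge2$, define
\begin{align}
\mu=\frac{(1-bq)^2}{p^{b+1}},\qquad \lambda=1-\frac{(b-1)q}{p^{b+1}} .
\end{align}
Call $b$ \emph{admissible} if $\lambda\ge0$. This implies $bq<1$. For integers $X\ge0$, let $\pi_i(X)=\binom Xi q^ip^{X-i}$, which is zero unless $0\le i\le X$.

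\begin{clm}[Choice of Weights]
\label{clm:weights}
Let $b$ be admissible. There are numbers $h_{-1}=-1$, $h_0\in[0,1]$ and $h_1,\ldots,h_{b-1}\le0$ with sum $-\mu$ and with the following property. For each $j\ge1$, the function $F_j(X)=\sum_l h_l\,\pi_{j-l}(X)$ has a positive maximum $\phi_j$ over the integers $X\geq0$, and
\begin{align}
h_0+\sum_{j\ge1}\phi_j=1-\lambda.\label{eqn:phi_sum}
\end{align}
\end{clm}

\begin{proof}
Define the Laurent polynomial
\[
d(z)=p^{-b}\big(1-(b-1)\kappa z\big)\Big(\frac{(p+qz)^b}{z}-1\Big).
\]
Since $d(1)=0$, we can set $h(z)=\sum_lh_lz^l=d(z)/(z-1)$. The coefficients of $d$ satisfy $d_l=h_{l-1}-h_l$. We have $d_{-1}=1$ and $d_0=\kappa-p^{-b}$, so $h_{-1}=-1$ and $h_0=p^{-b}-p^{-1}\ge0$. For $l\ge2$,
\[
d_l=\kappa^{l+1}\Big[\binom b{l+1}-(b-1)\binom bl\Big]\le0,
\]
so $h_l=\sum_{i>l}d_i\le0$ for $l\ge1$. Also $h(1)=d'(1)=-\mu$.

\emph{Increments of $F_j$.} Write $[z^j]$ for the coefficient of $z^j$. Then $F_j(X)=[z^j]\,h(z)(p+qz)^X$, and so for $Y\ge1$,
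\[
F_j(Y)-F_j(Y-1)=q\,[z^j]\,d(z)(p+qz)^{Y-1}.
\]
Let $\Gamma_j$ be a sum of $j$ independent geometric variables on $\{1,2,\ldots\}$ with mean $1/q$. Put
\[
P_j(Y)=\Pr(\Gamma_j=Y)/j=q\,\pi_{j-1}(Y-1)/j .
\]
From $\pi_j(Y-1)=\kappa\,\pi_{j-1}(Y-1)(Y-j)/j$ we get
\[
q\,[z^j]\big(1-(b-1)\kappa z\big)(p+qz)^{Y-1}=\kappa(Y-jb)P_j(Y).
\]
Applying this at $(j+1,Y+b)$ and at $(j,Y)$ gives
\begin{multline}
F_j(Y)-F_j(Y-1)\\
=\kappa p^{-b}(Y-jb)\big[P_{j+1}(Y+b)-P_j(Y)\big].\label{eqn:increment}
\end{multline}

\emph{The value at $jb$.} Let $g_j=\E(\Gamma_j/j-b)^+$. Since $F_j(X)\to0$ as $X\to\infty$, summing \eqref{eqn:increment} over $Y>jb$ gives
\begin{align}
F_j(jb)=\kappa p^{-b}(g_j-g_{j+1}).\label{eqn:value}
\end{align}
The mean of $j+1$ variables is the average of the $j+1$ means obtained by leaving one out. Since $b\ge2$, these means lie strictly on both sides of $b$ with positive probability. Jensen's inequality then gives $g_{j+1}<g_j$, so $F_j(jb)>0$.

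\emph{This value is the maximum.} Let $I$ be the set of $Y$ for which the bracket in \eqref{eqn:increment} is negative. Every such $Y$ is at least $j$. For $Y\ge j$, the ratio $P_{j+1}(Y+b)/P_j(Y)$ is a positive constant times
\[
\frac{\binom{Y-1+b}{j}}{\binom{Y-1}{j-1}}
=\frac{Y-j}{j}+\sum_{i=1}^{\min(b,j)}\binom bi\prod_{l=1}^{i-1}\frac{j-l}{Y-j+l},
\]
where we used Vandermonde's identity. This is convex in $Y$, so $I$ is an interval of integers.

Now $F_j(0)\le0<F_j(jb)$, so by \eqref{eqn:increment} the set $I$ contains a point below $jb$. Since $F_j(X)\to0$, it also contains a point above $jb$. Thus $F_j$ is first nonincreasing, then rises until $jb$, then falls, and is finally nondecreasing with limit zero. Hence $\phi_j=F_j(jb)$.

Finally, $g_1=p^b/q$ and $g_j\to1/q-b$. The sum of \eqref{eqn:value} over $j\ge1$ telescopes to $p^{-1}-p^{-b-1}(1-bq)$. Adding $h_0$ gives \eqref{eqn:phi_sum}, which also shows that $h_0\le1$.
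\end{proof}

Consider an initially empty queue. At each time $1,2,\ldots$ a customer arrives with probability $q$, independently. Services occur at fixed integer times $0\le t_1\le\cdots\le t_L$, after any arrival at that time. Each service removes one customer if there is one.

\begin{clm}[Number of Busy Periods]
\label{clm:busy}
Let $b$ be admissible. For every schedule, the expected number of services that find exactly one customer is at most
\begin{align}
(\mu-\lambda)L+\lambda q\,t_L+O(\sqrt L),
\end{align}
where the implied constant depends only on $p$.
\end{clm}

\begin{proof}
Let $Q_i$ be the queue length just before service $i$, with $t_0=Q_0=0$, and now let $\iota_i=\Pr(Q_i=0)$. Let $A_{l,i}$ be the number of arrivals in $(t_l,t_i]$. Fix $1\le n\le L$, and put $Z_i=A_{i,n}-(n-i)$ for $0\le i\le n$. Iterating $Q_i=(Q_{i-1}-1)^++A_{i-1,i}$ gives
\[
Q_i=1+\max_{l<i}Z_l-Z_i\quad\text{for }1\le i\le n .
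\]
So $Q_i=0$ exactly when $Z_i$ is a strict upper record of the sequence, where $Z_0$ counts as a record. The sequence rises by at most one per step and ends at $Z_n=0$. Its records therefore take each of the values $Z_0,\ldots,(Q_n-1)^+$ exactly once. Since $Q_i$ and $Z_i$ are independent, for each integer $l$ we have
\begin{align*}
G(l)&\triangleq\sum_{i=0}^n\iota_i\,\pi_{n-i-l}(t_n-t_i)\\
&=\Pr\big(Z_0\le-l\le(Q_n-1)^+\big).
\end{align*}
In particular $G(l)\le1$, $G(0)=\Pr(Z_0\le0)$ and $G(-1)=\Pr(Z_0\le1,\,Q_n\ge2)$. As $Q_n\le1$ implies $Z_0\le0$,
\[
\Pr(Q_n\le1)=G(0)-G(-1)+\Pr(Z_0=1).
\]
The last term is $\pi_{n+1}(t_n)$. It is zero unless $t_n>n$, so it is $O(1/\sqrt n)$.

With the weights of Claim~\ref{clm:weights}, the difference $G(0)-G(-1)-\sum_lh_lG(l)$ is a combination of $G(0),G(1),\ldots$ whose coefficients are nonnegative and sum to $\mu$. Hence
\begin{align*}
G(0)-G(-1)&\le\mu+h_0\iota_n+\sum_{i<n}\iota_iF_{n-i}(t_n-t_i)\\
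&\le\mu+h_0\iota_n+\sum_{i<n}\iota_i\phi_{n-i}.
\end{align*}
Sum over $n$, apply \eqref{eqn:phi_sum}, and subtract $\sum_{n=1}^L\iota_n$. This gives
\[
\sum_{n=1}^L\Pr(Q_n=1)\le\mu L-\lambda\sum_{n=1}^L\iota_n+O(\sqrt L).
\]
No more customers are served than arrive, so $\sum_{n=1}^L\iota_n\ge L-q\,t_L$. The claim follows because $\lambda\ge0$.
\end{proof}

Taking all $t_i=0$ and $L\to\infty$ shows that $\mu\ge\lambda$.

\subsection{Upper Bound for All Linear Codes}

\begin{prop}[Many-User Converse]
\label{prop:upper}
For every admissible $b$ and $0<\tau\le p$, with $\gamma=(1-\tau)/q$,
\begin{align}
\sigma_\infty(\tau)\le\gamma p^2(\mu-\lambda)+p\lambda+p(1-\tau).\label{eqn:upper}
\end{align}
\end{prop}

\begin{proof}
Fix a code for $K$ users that achieves $(\tau,\sigma)$, and an integer $L\geq1$. Cut the first $n$ slots into windows, each ending with its $L$-th repair slot. The last window may be incomplete. The number of windows is $M\le R_n/L+1$.

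Give $U_k$ a queue that is reset to zero at the start of each window. It gains a customer in each front slot erased at $U_k$, and is served in each repair slot received by $U_k$. By Claim~\ref{clm:slot} its length never exceeds $\Delta_k$. So a delivery outside the repair slots needs a front slot that finds the queue empty. Such a slot is received with probability $p$, and starts a busy period with probability $q$. If $B_k$ is the number of busy periods started, then
\begin{align}
\E N_k(n)\le\frac pq\,\E B_k+p\,\E R_n.\label{eqn:deliveries}
\end{align}

We may generate the erasures as follows. For each window $w$ and user $k$, draw in advance an infinite erasure sequence for the successive front slots, and a sequence of length $L$ for the repair slots. Erasures in prefetch slots are drawn separately. This gives the correct law, because the type of a slot is fixed before its erasures are used. Let $\omega_{w,k}$ consist of the positions of the first $L$ erasures in the first sequence, together with the second sequence. These variables are i.i.d.\ on a countable set, with some law $\nu$.

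Let $t_i$ be the number of front slots in window $w$ before its $i$-th repair slot. In an incomplete window, set the missing $t_i$ equal to the number of front slots in the window. Write $\mathbf t^w=(t_1,\ldots,t_L)$. At most $L-1$ services precede any arrival in the window, so only the first $L$ arrivals can start a busy period. The number of busy periods of $U_k$ in the window is therefore a fixed function $\beta(\mathbf t^w,\omega_{w,k})$ with values in $[0,L]$.

Consider first a deterministic $\mathbf t$. Every busy period but the last ends with a service that finds one customer. Condition on the set of received repair slots, whose mean size is $pL$, and apply Claim~\ref{clm:busy}. This gives
\begin{align}
\sum_\omega\nu(\omega)\beta(\mathbf t,\omega)\le(\mu-\lambda)pL+\lambda q\,t_L+O(\sqrt L).\label{eqn:blind}
\end{align}

The actual schedule depends on the erasures. Let $\hat\nu_w$ be the empirical law of $\omega_{w,1},\ldots,\omega_{w,K}$, and put $e_w=L\sum_\omega|\hat\nu_w(\omega)-\nu(\omega)|$. For all $\mathbf t$ simultaneously, $K^{-1}\sum_k\beta(\mathbf t,\omega_{w,k})$ exceeds the left side of \eqref{eqn:blind} by at most $e_w$. By the law of large numbers and Scheff\'e's lemma, $\epsilon_K\triangleq\E e_w\to0$ as $K\to\infty$, with $p$ and $L$ fixed. The number $\epsilon_K$ does not depend on the code.

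The event $\{M\ge w\}$ is decided before window $w$ begins, so it is independent of $e_w$. Hence $\E\sum_{w\le M}e_w=\epsilon_K\E M$. Also $\sum_{w\le M}t^w_L\le n$. Summing over the windows,
\[
\frac1K\sum_k\E B_k\le\big[(\mu-\lambda)pL+O(\sqrt L)+\epsilon_K\big]\E M+\lambda qn .
\]
Substitute this in \eqref{eqn:deliveries}, use \eqref{eqn:repairs} and $\mu\ge\lambda$, and let $n\to\infty$. We obtain
\[
\sigma\le\gamma p\Big[(\mu-\lambda)p+O(L^{-1/2})+\frac{\epsilon_K}{L}\Big]+p\lambda+p(1-\tau).
\]
Let $K\to\infty$, and then $L\to\infty$.
\end{proof}

\section{The Optimal Throughput-Smoothness Trade-off}
\label{sec:tradeoff}

\begin{thm}[Many-User Trade-off]
\label{thm:main}
There is an absolute constant $C$ such that, for scalar linear codes and all $0<\tau\le p<1$,
\begin{align}
\Big|\sigma_\infty(\tau)-S\Big(\frac{1-\tau}{1-p}\Big)\Big|\le C(1-\tau),
\end{align}
where $S$ is given by \eqref{eqn:S}. In particular, for each fixed $\gamma\ge1$, we have $\sigma_\infty(1-\gamma q)\to S(\gamma)$ as $q\to0$.
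\end{thm}

\begin{proof}
Both $\sigma_\infty$ and $S$ lie in $[0,1]$, so we may assume $1-\tau\le0.1$. Let $\gamma=(1-\tau)/q$, and put
\[
f(x)=(1-x)(e^x-1),\qquad x=\min(\Omega,1/\gamma).
\]
Then $S(\gamma)=\gamma f(x)$. Since $f'(x)=1-xe^x$ vanishes at $\Omega$,
\begin{align}
f'(x)(1-\gamma x)=0.\label{eqn:slack}
\end{align}

Take $b=\lfloor x/\kappa\rfloor-1$. We have $x/q\ge10\,\Omega$ and $p\geq0.9$, so $b\ge2$. Also $b\kappa\le\Omega\le p$ and $b+1\le x/q\le1/(1-\tau)$, so Proposition~\ref{prop:lower} applies. Moreover,
\[
(b-1)q\,p^{-b-1}\le(b+1)\kappa\,e^{(b+1)\kappa}\le\Omega e^\Omega=1,
\]
so $b$ is admissible and Proposition~\ref{prop:upper} applies.

With absolute implied constants, $bq$ and $b\kappa$ equal $x+O(q)$, while $p^{-b}$ and $p^{-b-1}$ equal $e^x+O(q)$. Thus the lower bound \eqref{eqn:lower} is $\gamma f(x)+O(\gamma q)$. For the upper bound, $\lambda=f'(x)+O(q)$ and
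\[
\mu=(1-x)^2e^x+O(q)=f(x)+(1-x)f'(x)+O(q).
\]
So the right side of \eqref{eqn:upper} is
\[
\gamma f(x)+f'(x)(1-\gamma x)+O(\gamma q).
\]
By \eqref{eqn:slack} the two bounds agree up to $O(\gamma q)=O(1-\tau)$.
\end{proof}

The curve has two regimes. For $\gamma\ge1/\Omega\approx1.763$, it is attained in the limit by the plain periodic code of \cite{karzand}. That code is therefore asymptotically optimal among all scalar linear codes with feedback. For $\gamma<1/\Omega$, an asymptotically optimal code keeps one repair for about every $\Omega/q$ live packets, and gains the remaining throughput by prefetching.

At full throughput, Theorem~\ref{thm:main} gives $\sigma_\infty(p)=(1-\Omega)^2/\Omega+O(q)$, while required-packet codes give at most $q$ as $K\to\infty$. The numerical range in Section~\ref{sec:intro} follows from \eqref{eqn:lower} and \eqref{eqn:upper} with $p=\tau=0.99$ and $b=56$.

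\section{Concluding Remarks}

For scalar linear multicast of a stored stream over identical independent channels, serving any number of users at full throughput costs only a constant factor in smoothness. With many users and rare erasures, the optimal trade-off is the curve \eqref{eqn:S}.

The exact value of $\sigma_\infty(\tau)$ at a fixed erasure probability remains open. One source of the gap is that our converse counts every received repair as a delivery. The converse also does not cover codes that split packets. Our construction uses $2^K$ bins per class and blocks of growing length, and it makes no deliveries during Phase 1. It therefore controls the long-run frequency of deliveries but not the longest pause. It would be useful to know how much of the gain survives with bounded receiver buffers, or under the inter-delivery exponent of \cite{jkw_long}.

\end{document}
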